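# The storage cost of assessing linearity in high dimensions

Claude

*Autonomous unpublished manuscript*

**Summary**

Regression measures how nearly linear a function of $d$ variables is using storage of order $d^2$. Quasi-regression needs only order $d$. This paper finds how much accuracy the smaller storage must cost. The setting has independent subgaussian inputs, normal random coefficients, independent normal residuals of positive variance, and $n/d\to\tau\in(0,\infty)$. Among all methods that read the data once and keep $o(d^2)$ bits, we determine the local asymptotic minimax error, including the constant, for estimating the linear and nonlinear variation. An adjusted quasi-regression using $O(d\log d)$ bits and $O(nd)$ operations attains it to any given tolerance. If the nonlinear variation is then sent to zero, the best mean squared error for it becomes
$$\frac{2\sigma_{\rm L}^4}{n}\,\frac{1-e^{-2\tau}}{e^{2\tau}-1-2\tau},$$
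where $\sigma_{\rm L}^2$ is the linear variation. For $\tau>1$ the error of regression tends to zero in the same limit.

## 1 Introduction

Owen (2000) asked how to measure the linear variation $\sigma_{\rm L}^2$ and the nonlinear variation $\sigma_{\rm NL}^2$ of a function of very many variables. He compared regression, which stores a $d\times d$ matrix, with quasi-regression, which stores a vector. Regression is usually more accurate on a given sample, especially for nearly linear functions.

This leaves open whether the loss belongs to quasi-regression or to its small storage. Only two numbers are wanted, so a better use of a small memory might match regression. We show that, in the normal variance components model, no one-pass method with subquadratic storage can do so, and we identify the best such method.

Without a storage limit the problem is well understood. Dicker (2014) and Kong & Valiant (2018) obtain mean squared errors of order $1/n+d/n^2$ from moment estimates. Dicker & Erdogdu (2016) analyze maximum likelihood when $n$ is proportional to $d$.

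Quadratic storage lower bounds for learning begin with Raz (2016). Sharan, Sidford & Valiant (2019) show that finding a coefficient vector to accuracy $\epsilon$, with little storage and almost no noise, takes order $d\log\log(1/\epsilon)$ observations. OpenAI (2026) obtains $d\log(1/\epsilon)$ for noiseless Gaussian data. Garg, Hastings, Pabbaraju & Sharan (2026) give tradeoffs for detecting planted structure. These results concern orders of magnitude. Opper (1998) and Manoel, Krzakala, Tramel & Zdeborová (2017) analyze particular online estimates of the coefficients, and the curve $m$ below is the one from that literature.

Our problem requires a finer analysis. The Fisher information about $\sigma_{\rm L}^2$ and $\sigma_{\rm NL}^2$ lies in fluctuations of two scalars, which fit in $O(\log d)$ bits. The main step, Lemma 5.3, shows that when a certain vector cannot be predicted from the memory, neither can the fluctuation of an associated quadratic form.

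Section 2 gives the model and Section 3 states the results. Section 4 describes the optimal method. Section 5 shows what a small memory must forget, and Section 6 proves the theorems. Section 7 treats nearly linear functions, and Section 8 concludes.

## 2 Notation and definitions

### 2.1 The model

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$. Let $\phi$ satisfy $\int\phi=0$, $\int\phi^2=1$ and $\int e^{t\phi}\le e^{Kt^2/2}$ for some $K$ and all $t$. This covers ordinary linearity, $\phi(x)=\sqrt{12}(x-1/2)$, and Gaussian linearity, where $\phi$ is the normal quantile function. Put $x_i=d^{-1/2}(\phi(X_i^1),\dots,\phi(X_i^d))^\top$ and
$$Y_i=x_i\cdot\beta+\eta_i,\qquad \beta\sim N(0,bI_d),\quad \eta_i\sim N(0,s), \tag{1}$$
where $\beta$, the $\eta_i$ and the $X_i$ are independent. Independent residuals represent a nonlinear part that varies on a very fine scale.

The parameter is $\theta=(b,s)\in(0,\infty)^2$. The quantity to be estimated is
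$$\vartheta=(\sigma_{\rm L}^2,\sigma_{\rm NL}^2)=(\|\beta\|^2/d,\ s).$$
All limits have $d\to\infty$ and $n/d\to\tau\in(0,\infty)$.

### 2.2 Storage

A *one-pass method with $B_d$ bits* has states $M_i\in\{0,1\}^{B_d}$, where $M_i$ is a measurable function of $(i,M_{i-1},X_i,Y_i)$. Its estimate is a function of $M_n$. These functions may also depend on an independent random seed, and computation is unrestricted. A sequence of methods is *subquadratic* if $B_d=o(d^2)$.

Because $X_i$ can be regenerated from $x_i$ and a seed, we may suppose that the method sees only $(x_i,Y_i)$.

## 3 The best accuracy with limited storage

Define functions of $t\in[0,\tau]$ by
$$(1/m)'=1/v,\quad m(0)=b,\qquad v=m+s,\quad \alpha=m/v,\quad \nu=\alpha s,$$
$$-J'=\frac{1+mJ}{v(1+\nu J)},\qquad J(\tau)=0. \tag{2}$$
For $J\ge0$ the right side of (2) lies between $0$ and $1/m+J$. Thus $J$ exists on $[0,\tau]$ and is nonnegative.

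For a direction $\dot\theta=(\dot b,\dot s)$ and $z\in H^1[0,\tau]$, put $\rho=z'+2\alpha(1-\alpha)z-2\alpha^2\dot s$. Define the symmetric $2\times2$ matrix $\mathcal I=\mathcal I(\theta,\tau)$ by
$$\dot\theta^\top\mathcal I\dot\theta=\min_z\ \frac{(z(0)-\dot b)^2}{2b^2}+\int_0^\tau\left[\frac{(z+\dot s)^2}{2v^2}+\frac{\rho^2}{4\alpha^2ms}+\frac{J\,z'^2}{4\alpha^2v}\right]dt. \tag{3}$$
The functional is quadratic, and it is coercive because $z(0)$ and $\rho$ control $z$. So the minimizer is unique and linear in $\dot\theta$, and $\mathcal I$ is continuous in $(\theta,\tau)$. A zero minimum forces $z\equiv-\dot s$, then $\rho=-2\alpha\dot s=0$, and then $\dot b=0$. Hence $\mathcal I$ is positive definite. Put
$$V=\mathcal I^{-1}-{\rm diag}(2b^2,0).$$

**Theorem 3.1** *In model (1), let $F_d(\theta)$ be the Fisher information in the final state and seed of a subquadratic one-pass method. For every $\theta$ and $\dot\theta$,*
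$$\limsup_{d\to\infty}\ d^{-1}\dot\theta^\top F_d(\theta)\dot\theta\le\dot\theta^\top\mathcal I\dot\theta .$$

**Theorem 3.2** *Assume model (1).*

*(a) For every subquadratic one-pass estimate $\hat\vartheta$, every $\theta_0\in(0,\infty)^2$ and every $\ell\in\mathbb R^2$,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{d\to\infty}\ \sup_{\|\theta-\theta_0\|\le\epsilon}d\,E_\theta\big(\ell\cdot(\hat\vartheta-\vartheta)\big)^2\ge\ell^\top V(\theta_0)\ell .$$

*(b) Let $\Theta\subset(0,\infty)^2$ be a compact rectangle and let $\epsilon>0$. There is a one-pass estimate, using $O(d\log d)$ bits and $O(nd)$ arithmetic operations, such that for every $\theta\in\Theta$,*
$$\limsup_{d\to\infty}\big\|d\,E_\theta(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top-V(\theta)\big\|\le\epsilon .$$

From now on $z$ is the minimizer in (3). It is smooth, and its Euler equations are
$$P=\frac{\rho+\nu Jz'}{2\alpha^2ms},\qquad P'=\frac{z+\dot s}{v^2}+\frac{\rho}{m^2},\qquad P(0)=\frac{z(0)-\dot b}{b^2},\qquad P(\tau)=0. \tag{4}$$

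## 4 Adjusted quasi-regression

### 4.1 Approximations and limits

Split the sample into $L$ blocks of $k$ observations and put $\delta=k/d\le1$. Since $\mathcal I$ is continuous in $\tau$, we may add or discard $o(d)$ observations, and so take $n=Lk$ and $\tau=L\delta$. We let $d\to\infty$ first and $L\to\infty$ second.

Constants $C$ depend only on $\tau$, $\phi$, $\dot\theta$ and a compact set containing $\theta$. They do not depend on $L$. Inequalities are asserted for fixed $L$ and all large $d$. A random quantity is $O_*(q)$ if its $L^p$ norm is at most $C_pq$ for every $p<\infty$.

Let $A$ be the $k\times d$ matrix whose rows are the $x_i$ of one block. Standard bounds for subgaussian matrices (Vershynin 2018, Theorem 4.6.1) give
$$\|AA^\top-I\|=O_*(\delta^{1/2}).$$
They also show that the operator norms of $A$ and of the whole design matrix are $O_*(1)$, and exceed $C$ with probability exponentially small in $d$. Such a norm may therefore be replaced by $C$ in the expectations below, at a cost of $o(1)$.

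### 4.2 Definitions

Fix $\theta$ and $\dot\theta$. Put $a=z/(2m)$ and $\gamma=-\alpha/(1+\nu J)$. In block $j=0,\dots,L-1$, write $A$, $y$ and $\eta$ for the design, responses and residuals. Functions of $t$ are evaluated at $j\delta$, and $a_j=a(j\delta)$, $m_j=m(j\delta)$.

Starting from $c_0=u_0=0$, compute
$$r=y-Ac_j,\qquad \omega=Au_j,\qquad h=\gamma\omega-\frac{a_{j+1}-a_j}{\delta}\,r,$$
$$c_{j+1}=c_j+\alpha A^\top r,\qquad u_{j+1}=(1-\delta\gamma)u_j+A^\top(h+a_{j+1}\alpha r), \tag{5}$$
and accumulate
$$T=\sum_j\left[\frac{z+\dot s-m^2P}{2v^2}\,\|r\|^2+\frac{1+mJ}{v}\,r\cdot\omega\right]. \tag{6}$$
The vector $c_j$ is a shrunken quasi-regression applied to residuals, in the spirit of Owen (2000, Section 6) and Jiang & Owen (2003). The second term of $T$ tests whether $u_j$ can still predict those residuals.

Stored numbers are rounded to multiples of $d^{-10}$ and clipped at $\pm d^{10}$. The method then uses $O(d\log d)$ bits and $O(d)$ operations per observation. The rounding and clipping errors are $O_*(d^{-5})$. They affect none of the bounds below and are not displayed.

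For the analysis put
$$e_j=\beta-c_j,\qquad \xi=Ae_j,\qquad w=\xi-\alpha r,\qquad Z_j=A^\top w.$$
Since $r=\xi+\eta$,
$$\xi=\alpha r+w,\qquad \frac\eta s=\frac rv-\frac ws,\qquad \frac\eta s-\frac\xi m=-\frac w\nu. \tag{7}$$
Let $\mathcal D_j$ be generated by the data before block $j$, and let $\mathcal F_j=\sigma(\beta,\mathcal D_j)$.

### 4.3 Moments

A *block vector* is a linear combination of $\xi$, $\omega$ and $\eta$ with bounded nonrandom coefficients. Examples are $r$, $w$ and $h$.

**Lemma 4.1** *For each $j$ let $p$ and $q$ be block vectors of block $j$.*

*(a) $\|e_j\|+\|u_j\|=O_*(d^{1/2})$ and $\|p\|=O_*(k^{1/2})$.*

*(b) The variances of $\|e_j\|^2$, $e_j\cdot u_j$, $\|u_j\|^2$ and $\sum_jp\cdot q$ are at most $Cd$. Also*
$$E\,{\rm Var}\big(p^\top(AA^\top-I)q\mid\mathcal F_j\big)\le C\delta k,\qquad {\rm Var}\sum_jp^\top(AA^\top-I)q\le C\delta d.$$

*(c) If $\zeta$ is $\mathcal F_j$-measurable and $\|\zeta\|=O_*(d^{1/2})$, then*
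$$E\,{\rm Var}(p\cdot A\zeta\mid\mathcal F_j)\le C\delta\,(d\,E\|\zeta\|^2)^{1/2}.$$

**Proof:** Write $p=A\bar p+p_0\eta$ and $q=A\bar q+q_0\eta$. Given $\mathcal F_j$, the rows of the block are independent. The entries of $p$ and $q$ are subgaussian with scale $C\chi_j$, where $\chi_j=1+(\|e_j\|+\|u_j\|)/d^{1/2}$.

The increments in (5) have conditional means of norm at most $C\delta d^{1/2}\chi_j$, and conditional moments on the scale $k^{1/2}\chi_j$. The inequalities of Burkholder and Gronwall give (a).

The product $p\cdot q$ has conditional mean $\delta\,\bar p\cdot\bar q+kp_0q_0s$ and conditional variance at most $Ck\chi_j^4$. Next,
$$p^\top(AA^\top-I)q=\sum_ip_iq_i(\|x_i\|^2-1)+\sum_{i\ne l}p_iq_l\,x_i\cdot x_l .$$
Its conditional mean is $k(k-2+\int\phi^4)\,\bar p\cdot\bar q/d^2$. The first sum has conditional variance at most $C\delta\chi_j^4$. The second is a U-statistic. Its kernel has second moment at most $C\chi_j^4/d$, and its linear projections have second moments at most $C\chi_j^4/d^2$. So its conditional variance is at most $C(k^2/d+k^3/d^2)\chi_j^4\le C\delta k\chi_j^4$.

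It follows that the three inner products of $e_j$ and $u_j$ obey a linear recursion. The recursion has a nonrandom matrix $I+O(\delta)$, a nonrandom forcing term proportional to $s$, and martingale differences of variance at most $Ck$. As ${\rm Var}\|\beta\|^2=2b^2d$, the three variances stay below $Cd$. Splitting each sum in (b) into conditional means and martingale differences gives the rest of (b).

In (c) the conditional variance is at most $C\delta\chi_j^2\|\zeta\|^2$. Apply the Cauchy–Schwarz inequality. □

## 5 What a small memory forgets

Fix a deterministic subquadratic method and run (5) and (6) alongside it. Let $\mathcal M_j$ be generated by the states of both methods at all block boundaries up to the start of block $j$. For fixed $L$ this record has $o(d^2)$ bits. Put $\mathcal B_j=\sigma(\beta,\mathcal M_j)$.

The pairs $(A,\eta)$ of blocks $j,j+1,\dots$ are independent of $\mathcal F_j$. Therefore, for $\mathcal F_j$-measurable $W$,
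$$E(W\mid\mathcal B_j,\text{ blocks }j,j+1,\dots)=E(W\mid\mathcal B_j). \tag{8}$$

The posterior of $\beta$ given $\mathcal D_j$ is normal. Its precision matrix $\Lambda_j$ and the gradient $g_j$ of its log density satisfy
$$\Lambda_0=I/b,\quad \Lambda_{j+1}=\Lambda_j+A^\top A/s,\qquad g_0=-\beta/b,\quad g_{j+1}=g_j+A^\top\eta/s.$$
Define $\zeta_j$ by
$$E(g_j\mid\mathcal B_j)=-e_j/m_j+\zeta_j.$$
Then $\|\zeta_j\|=O_*(d^{1/2})$.

### 5.1 Matrix-vector products

For block $j$ let $\mathcal C=\sigma(\mathcal M_j,A,y)$, which contains $\mathcal M_{j+1}$. Write MI for mutual information. A vector $A^\top p$ ordinarily has squared length of order $k$. The next lemma says that little of it can be recovered if $p$ is well spread out given $\mathcal C$. The proof uses conditionally independent copies, a standard device, much as high moments are used by Sharan et al. (2019).

**Lemma 5.1** *Let $U$ be a random vector and let $p\in\mathbb R^k$ be $\sigma(\mathcal C,U)$-measurable. Suppose that*
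$${\rm MI}(U;\mathcal C\mid\mathcal M_{j+1})\le Ck,\qquad E\|p\|^4\le Ck^2,\qquad E\|E(pp^\top\mid\mathcal C)\|_F^2\le Ck.$$
*Then $q=E(A^\top p\mid\mathcal M_{j+1},U)$ satisfies $E\|q\|^2\le C\delta^{1/2}k$.*

**Proof:** Draw $k$ copies $U^1,\dots,U^k$ of $U$, independently given $\mathcal C$. Let the matrices $\mathbf p$ and $\mathbf q$ have the corresponding copies of $p$ and $q$ as columns. Let $\Pi$ project onto the column space of $\mathbf q$. By conditional independence,
$${\rm MI}(A;\Pi)\le{\rm MI}(A;\mathcal M_{j+1})+k\,{\rm MI}(U;\mathcal C\mid\mathcal M_{j+1})\le o(d^2)+Ck^2.$$

For a fixed projection $\Pi_0$ of rank at most $k$, subgaussianity of the rows gives
$$E\exp\big(d\|A\Pi_0\|_F^2/(4K)\big)\le2^{k^2/2}.$$
The variational formula for relative entropy then gives $E\|A\Pi\|_F^2\le Ck^2/d=C\delta k$.

Write $\|\cdot\|_4$ for the Schatten norm. We have
$$E\|A\Pi\|_4^4\le E\|A\|^2\|A\Pi\|_F^2\le C\delta k,$$
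$$E\|\mathbf p\|_4^4=kE\|p\|^4+k(k-1)E\|E(pp^\top\mid\mathcal C)\|_F^2\le Ck^3.$$
By Hölder's inequality,
$$kE\|q\|^2=E\,{\rm tr}(\mathbf p^\top A\Pi\,\mathbf q)\le(Ck^3)^{1/4}(C\delta k)^{1/4}(kE\|q\|^2)^{1/2}.$$
Rearranging gives the result. □

We now reveal a noisy version of $Z_j$. Let $N_t$ be an independent standard Brownian motion in $\mathbb R^d$, and put
$$O_t=tZ_j+N_t,\qquad \mathcal G_t=\sigma(\mathcal B_{j+1},\ O_{t'}:t'\le t),\qquad H=A^\top A.$$
The likelihood of the path up to time $t$ is $\exp(Z_j\cdot O_t-t\|Z_j\|^2/2)$. So the conditional expectations below depend on that path only through $O_t$.

**Lemma 5.2** *For every $j$, $E\|\zeta_j\|^2\le C\delta^{1/2}d$ and*
$$E\|E(Z_j\mid\mathcal G_1)\|^2+E\|E(HN_1\mid\mathcal G_1)\|^2\le C\delta^{1/2}k.$$

**Proof:** Take $U=(\beta,O_1)$. The chain rule and the usual bound for Gaussian channels give
$${\rm MI}(U;\mathcal C\mid\mathcal M_{j+1})\le{\rm MI}(U;\mathcal C\mid\mathcal M_j)\le\frac{E\|\xi\|^2}{2s}+\frac{E\|Z_j\|^2}2\le Ck.$$
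The vector $p=AN_1=A(O_1-Z_j)$ has $E(pp^\top\mid\mathcal C)=AA^\top$. Lemma 5.1 gives the bound for $HN_1$.

Let $G=E(g_{j+1}\mid\beta,\mathcal C)$. By (8), $G=-e_j/m+\zeta_j+A^\top\eta/s$. By (7),
$$w/\nu=-AG+A\zeta_j+(AA^\top-I)\eta/s. \tag{9}$$
Since $A$ is independent of $\zeta_j$, this shows that $E\|AG\|^4\le Ck^2$. Also $E(g_{j+1}g_{j+1}^\top\mid\mathcal D_{j+1})=\Lambda_{j+1}$, so Jensen's inequality gives $E(GG^\top\mid\mathcal C)\preceq E(\Lambda_{j+1}\mid\mathcal C)$. Hence Lemma 5.1 applies to $p=AG$.

After multiplication by $A^\top$, the last two terms of (9) have second moments at most $C\delta E\|\zeta_j\|^2$ and $C\delta k$. Thus
$$E\|E(Z_j\mid\mathcal G_1)\|^2\le C\delta E\|\zeta_j\|^2+C\delta^{1/2}k. \tag{10}$$

Now $E(Z_j\mid\mathcal F_j)=\delta(1-\alpha)e_j$. Using (5), (7) and $(1/m)'=1/v$, the increment of $g_j+e_j/m_j$ over block $j$ is
$$-s^{-1}\big(Z_j-E(Z_j\mid\mathcal F_j)\big)+O(\delta^2)e_j+O(\delta)A^\top r,$$
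with nonrandom coefficients. The last two terms, summed over any range of blocks, have second moment at most $C\delta^2d$. Since $g_0+e_0/m_0=0$, equation (8) shows that, up to an error of that size,
$$\zeta_j=-\frac1s\sum_{i<j}\big(E(Z_i\mid\mathcal B_{i+1})-E(Z_i\mid\mathcal B_i)\big).$$
These summands are orthogonal. By (10),
$$E\|\zeta_j\|^2\le C\delta\sum_{i<j}E\|\zeta_i\|^2+C\delta^{1/2}d.$$
Gronwall's inequality bounds $E\|\zeta_j\|^2$, and (10) completes the proof. □

### 5.2 Quadratic forms

Put
$$R_j=\|w\|^2-E(\|w\|^2\mid\mathcal F_j)=\|w\|^2-\delta(1-\alpha)^2\|e_j\|^2-k\alpha^2s.$$
Its variance is of order $k$. We show that it is nearly unpredictable from the memory, even by someone who knows $\beta$.

The proof uses the Bochner identity. If $\pi$ is a smooth positive density and $W$ is a smooth vector field, then
$$E_\pi({\rm div}\,W+W\cdot\nabla\log\pi)^2=E_\pi\,{\rm tr}\big((\nabla W)^2\big)-E_\pi\,W^\top(\nabla^2\log\pi)W. \tag{11}$$
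For compactly supported $W$ this follows by integrating by parts twice. A cutoff extends it whenever $W$, $\nabla W$, $\nabla\log\pi$ and $\nabla^2\log\pi$ have moments of all orders. Controlling conditional covariances through extra observations is familiar from Montanari (2008) and from the stochastic localization of Eldan (2013).

**Lemma 5.3** $E\big[E(R_j\mid\mathcal B_{j+1})^2\big]\le C\delta^{1/4}k$.

**Proof:** With the data held fixed, $Z_j=A^\top(A(\beta-c_j)-\alpha r)$ is an affine function $Z(\beta)$ with Jacobian $H$. Let $\pi_{j+1}$ be the posterior density given $\mathcal D_{j+1}$. For nonrandom arguments $\beta,o$ and $t>0$, define
$$\Psi_t(\beta,o)=\log E\Big(\pi_{j+1}(\beta)\exp\big(Z(\beta)\cdot o-t\|Z(\beta)\|^2/2\big)\ \Big|\ \mathcal M_{j+1}\Big).$$
The exponential factor is at most $\exp(\|o\|^2/(2t))$. The other factors produced by differentiating are bounded by polynomials in the data, locally uniformly in the arguments. So $\Psi$ is smooth and may be differentiated under the expectation.

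The density of $\beta$ given $(\mathcal M_{j+1},O_t)$ is proportional to $e^{\Psi_t}$. At the random point $(\beta,O_t)$,
$$\bar Z_t:=\nabla_o\Psi_t=E(Z_j\mid\mathcal G_t),\qquad \bar g_t:=\nabla_\beta\Psi_t=E(g_{j+1}+HN_t\mid\mathcal G_t),$$
$$-\nabla_\beta^2\Psi_t\preceq E(\Lambda_{j+1}+tH^2\mid\mathcal G_t).$$
The last inequality drops a conditional covariance matrix. All first and second derivatives are built from conditional means and covariances, and have moments of every order.

Put $D={\rm tr}\,H+Z_j\cdot g_{j+1}$. Then
$$E(D+Z_j\cdot HN_t\mid\mathcal G_t)={\rm div}_\beta\bar Z_t+\bar Z_t\cdot\bar g_t,$$
because both sides equal $e^{-\Psi_t}{\rm div}_\beta(e^{\Psi_t}\bar Z_t)$. The term $Z_j\cdot HN_t$ has mean zero given $\mathcal B_{j+1}$. Jensen's inequality and (11) give, for $0<t\le1$,
$$E\big[E(D\mid\mathcal B_{j+1})^2\big]\le E\|\nabla_\beta\nabla_o\Psi_t\|_F^2+CE\|\bar Z_t\|^2+o(1). \tag{12}$$
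By Lemma 5.2, $E\|\bar Z_t\|^2\le E\|\bar Z_1\|^2\le C\delta^{1/2}k$.

To bound the mixed derivative, we take its two derivatives in the other order. The process $\bar g_t$ is a square integrable $\mathcal G_t$-martingale, being the projection of the martingale $g_{j+1}+HN_t$. It is a smooth function of $(t,O_t)$, and $O_t$ has the quadratic variation of a Brownian motion. Itô's formula therefore gives
$$\int_{1/2}^1E\|\nabla_o\nabla_\beta\Psi_t\|_F^2\,dt=E\|\bar g_1-\bar g_{1/2}\|^2. \tag{13}$$
By (7) and (8),
$$\bar g_1=\Big(E(g_j\mid\mathcal B_j)+\frac{c_{j+1}-c_j}{m}\Big)-\frac{\bar Z_1}s+E(HN_1\mid\mathcal G_1).$$
The expression in large parentheses is $\mathcal G_0$-measurable. So Lemma 5.2 bounds (13) by $C\delta^{1/2}k$. Averaging (12) over $t\in[1/2,1]$ yields
$$E\big[E(D\mid\mathcal B_{j+1})^2\big]\le C\delta^{1/2}k. \tag{14}$$

In (14) we may replace $D$ by $E(D\mid\beta,\mathcal C)={\rm tr}\,H+w\cdot AG$. By (9) this equals
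$$-\|w\|^2/\nu+{\rm tr}\,H+w\cdot A\zeta_j+w^\top(AA^\top-I)\eta/s.$$
Subtract conditional means given $\mathcal B_j$, which does not increase the left side of (14). The first term becomes $-R_j/\nu$. By Lemmas 4.1 and 5.2, the other three have second moments at most $C\delta$, $C\delta^{1/4}k$ and $C\delta k$. □

## 6 Accuracy of one-pass methods

The score in direction $\dot\theta$, were $\beta$ observed along with the data, would be
$$S=\frac{\dot b}{2b^2}(\|\beta\|^2-db)+\frac{\dot s}{2s^2}\sum_j(\|\eta\|^2-ks).$$
The score of a statistic is the conditional expectation of $S$ given that statistic. The next result shows that a subquadratic method adds almost nothing to $T$.

**Proposition 6.1**
$${\rm Var}\big(T-E(S\mid\mathcal M_L)\big)\le C\delta^{1/4}d,\qquad \big|{\rm Cov}(T,S)-d\,\dot\theta^\top\mathcal I\dot\theta\big|\le C\delta^{1/2}d.$$

**Proof:** Write $\doteq$ between quantities whose difference has variance at most $C\delta d$. By Lemma 4.1(b), within sums over blocks this lets us replace $AA^\top$ by $I$ between block vectors. It also lets us change the coefficients of their inner products by $O(\delta)$, and those of $\|e_j\|^2$ and $e_j\cdot u_j$ by $O(\delta^2)$.

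*Step 1: a second unpredictable quantity.* Let
$$Q=-\frac{a_0}b\|\beta\|^2+\sum_j\left[\frac{(a\xi+\omega+h)\cdot\eta}s-\frac{h\cdot\xi-E(h\cdot\xi\mid\mathcal F_j)}m\right].$$
Put $\psi_j=a_je_j+u_j$. By (5),
$$\Delta_j:=\psi_{j+1}-\psi_j=A^\top h-E(A^\top h\mid\mathcal F_j).$$
The vector $\psi_L$ is $a_L\beta$ plus a function of the data. Gaussian integration by parts gives $E(\psi_L\cdot g_L\mid\mathcal D_L)=-a_Ld$, a constant. On the other hand,
$$\psi_L\cdot g_L=-\frac{a_0}b\|\beta\|^2+\sum_j\big[\psi_{j+1}\cdot A^\top\eta/s+\Delta_j\cdot g_j\big].$$

By (8), replacing $g_j$ by $-e_j/m+\zeta_j$ on the right does not change the conditional expectation given $\mathcal M_L$. The resulting expression is $\doteq Q+\sum_j\Delta_j\cdot\zeta_j$. The last sum is a martingale, with variance at most $C\delta^{1/4}d$ by Lemmas 4.1(c) and 5.2. Hence
$${\rm Var}\,E(Q\mid\mathcal M_L)\le C\delta^{1/4}d. \tag{15}$$

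Let $f=a/s-\dot s/(2s^2)$. By (8), the variables $E(R_j\mid\mathcal B_L)=E(R_j\mid\mathcal B_{j+1})$ are martingale differences. Lemma 5.3 gives
$${\rm Var}\,E\Big(\sum_jfR_j\ \Big|\ \mathcal M_L\Big)\le C\delta^{1/4}d. \tag{16}$$

*Step 2: decomposition of $T$.* We claim that
$$T\doteq S+Q+\sum_jfR_j. \tag{17}$$
Let $\Xi_j=\tfrac12P(j\delta)\|e_j\|^2-J(j\delta)\,e_j\cdot u_j$. Since $\Xi_L=0$, we may add $\Xi_0+\sum_j(\Xi_{j+1}-\Xi_j)=0$ to the right side of (17). With the replacements allowed above, the increments of $\|e_j\|^2$ and $e_j\cdot u_j$ are, respectively,
$$-\alpha^2\|r\|^2-2\alpha\,r\cdot w,$$
$$-\alpha\,r\cdot\omega+(a\alpha-a')\,r\cdot w+\gamma\,\omega\cdot w-\delta\gamma\,e_j\cdot u_j.$$
Similarly $E(h\cdot\xi\mid\mathcal F_j)$ becomes $\delta(\gamma\,e_j\cdot u_j-a'\|e_j\|^2)$. Substituting (7) gives the following coefficients.

| Term | Coefficient |
|---|---|
| $\beta\cdot\beta$ | $\dot b/(2b^2)-a_0/b+P(0)/2$ |
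| $w\cdot w$ | $\dot s/(2s^2)-a/s+f$ |
| $\omega\cdot w$ | $-1/s-\gamma/\nu-J\gamma$ |
| $\delta\,e_j\cdot u_j$ | $\gamma/m+J\gamma-J'$ |
| $r\cdot w$ | $-\dot s/(sv)+a(1-2\alpha)/s+a'/\nu-\alpha P+J(a'-a\alpha)$ |
| $\delta\,e_j\cdot e_j$ | $P'/2-a'/m-f(1-\alpha)^2$ |
| $r\cdot r$ | $(z+\dot s-m^2P)/(2v^2)$ |
| $r\cdot\omega$ | $(1+mJ)/v$ |

The first four vanish by (4), the definitions of $f$ and $\gamma$, and (2). Since $a'=z'/(2m)+z/(2v)$, the fifth and sixth equal
$$\frac{\rho+\nu Jz'}{2m\nu}-\alpha P\qquad\text{and}\qquad\frac12\Big(P'-\frac{z+\dot s}{v^2}-\frac\rho{m^2}\Big).$$
Both vanish by (4). The last two rows give (6), which proves (17).

Because $T$ is $\mathcal M_L$-measurable, equations (15)–(17) give the first assertion.

*Step 3: the covariance.* The covariance of a quantity with $S$ is the derivative of its mean as the true parameter moves in direction $\dot\theta$, with all weights held fixed. Thus
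$${\rm Var}\,S=\frac{d\dot b^2}{2b^2}+\frac{n\dot s^2}{2s^2},\qquad {\rm Cov}(R_j,S)=k\alpha^2\dot s,$$
$${\rm Cov}(Q,S)=-\frac{d\,a_0\dot b}b-\frac{d(a_L-a_0)\dot s}s.$$
By (17), up to $O(\delta^{1/2})$,
$$\frac{{\rm Cov}(T,S)}d=\frac{\dot b(\dot b-z(0))}{2b^2}+\dot s\int_0^\tau\Big[\frac{\dot s}{2s^2}+\alpha^2f-\frac{a'}s\Big]dt.$$
The integrand simplifies to $(z+\dot s)/(2v^2)-\rho/(2ms)$.

The right side is therefore one half of $\dot\theta\cdot\nabla_{\dot\theta}$ applied to the functional in (3). That functional is homogeneous of degree two in $(z,\dot\theta)$ and stationary in $z$. By Euler's relation, the right side equals $\dot\theta^\top\mathcal I\dot\theta$. □

**Proof of Theorem 3.1:** Fisher information averages over the seed, so it suffices to treat every deterministic sequence of methods. By Proposition 6.1,
$$\dot\theta^\top F_d\dot\theta\le{\rm Var}\,E(S\mid\mathcal M_L)={\rm Cov}\big(E(S\mid\mathcal M_L),S\big)\le d\,\big(\dot\theta^\top\mathcal I\dot\theta+C\delta^{1/8}\big).$$
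Let $d\to\infty$ and then $L\to\infty$. □

**Proof of Theorem 3.2(a):** Assume $\ell\neq0$. Give $\theta$ a smooth prior density $\pi$ with finite Fisher information, supported within $\epsilon$ of $\theta_0$. It suffices to bound the Bayes risk. We may fix the seed and suppose that this risk is $O(1/d)$. Put $W=\ell\cdot\hat\vartheta$.

The van Trees inequality (Gill & Levit 1995) states that
$$\int E_\theta(W-\ell\cdot\theta)^2\pi\ \ge\ \frac{(\ell\cdot\dot\theta)^2}{\int\dot\theta^\top F_d\dot\theta\,\pi+\int(\dot\theta\cdot\nabla\pi)^2/\pi}.$$
Since $\dot\theta^\top F_d\dot\theta\le{\rm Var}\,S\le Cd$, Theorem 3.1 may be applied under the integral.

The difference $\sigma_{\rm L}^2-b$ is $2b^2/d$ times the score in direction $(1,0)$. Therefore
$$E_\theta(W-\ell\cdot\vartheta)^2=E_\theta(W-\ell\cdot\theta)^2-\frac{2\ell_1^2b^2}d-\frac{4\ell_1b^2}d\,\partial_b\big(E_\theta W-\ell\cdot\theta\big).$$
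Integrate the last term by parts against $\pi$. It is $o(1/d)$, because the bias tends to zero in $L^2(\pi)$. Now take $\dot\theta=\mathcal I(\theta_0)^{-1}\ell$ and let $\epsilon\downarrow0$. □

**Proof of Theorem 3.2(b):** Choose weights using a working value $\theta^\circ\in\Theta$. Let $\mathbf T\in\mathbb R^2$ contain the statistics (6) for $\dot\theta=(1,0)$ and $(0,1)$. The statistic for a general direction is then $\dot\theta\cdot\mathbf T$.

Apart from rounding, the entries of $\mathbf T$ are quadratic forms in $(\beta,\eta_1,\dots,\eta_n)$. The recursion in Lemma 4.1 holds conditionally on $\beta$, whatever the true parameter. It gives
$$E(\mathbf T\mid\beta)=d\,\Gamma\vartheta,\qquad \|{\rm Cov}(\mathbf T\mid\beta)\|\le Cd(\sigma_{\rm L}^2+s)^2. \tag{18}$$
Here $\Gamma$ is a nonrandom matrix, computed from $\theta^\circ$ by that recursion.

Apply Proposition 6.1 with the method that computes $\mathbf T$. When $\theta=\theta^\circ$, the columns of $d\,\Gamma$ are the covariances of $\mathbf T$ with the two scores. Hence both $\Gamma$ and ${\rm Cov}(\mathbf T)/d$ equal $\mathcal I(\theta^\circ)+O(\delta^{1/8})$.

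For large $L$, set $\hat\vartheta=\Gamma^{-1}\mathbf T/d$. By (18) it is conditionally unbiased for $\vartheta$. The matrix ${\rm Cov}_\theta(\mathbf T)/d$ is a quadratic polynomial in $\theta$, uniformly bounded on compact sets, so it is uniformly Lipschitz on $\Theta$. Since $d\,{\rm Cov}(\vartheta)={\rm diag}(2b^2,0)$,
$$d\,E_\theta(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top=V(\theta)+O\big(\delta^{1/8}+\|\theta-\theta^\circ\|\big). \tag{19}$$

It remains to choose $\theta^\circ$. Spend the first $n_0=\lceil d^{3/4}\rceil$ observations on the bias corrected quasi-regression of Owen (2000),
$$\tilde b=\frac d{n_0(n_0-1)}\sum_{i\ne l}Y_iY_l\,x_i\cdot x_l,\qquad \tilde s=\frac1{n_0}\sum_iY_i^2-\tilde b.$$
These need one running vector and two running scalars. Their mean squared errors are $O(1/n_0+d/n_0^2)$, which tends to zero.

Lay down a square grid with a uniformly random offset. Let $\theta^\circ$ be the point of $\Theta$ nearest the center of the cell containing $(\tilde b,\tilde s)$. Compute $\hat\vartheta$ from the remaining data.

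With probability tending to one, the chosen cell is the one containing $\theta$, which depends only on the offset. Given $\beta$, the pilot estimate is independent of the remaining data. So (18) and the Cauchy–Schwarz inequality show that the exceptional event contributes $o(1)$ to (19). A fine grid and a large $L$ complete the proof. □

## 7 Nearly linear functions

By Theorem 3.2, the best value of $n$ times the mean squared error for $\sigma_{\rm NL}^2$ is $\tau V_{22}$. For $\tau>1$, the residual mean square from regression achieves $2s^2\tau/(\tau-1)$.

**Corollary 7.1** *For all $b,s,\tau>0$,*
$$\tau V_{22}\ge\frac{b^2e^{-2\tau}}{(1+2\tau)^2}.$$
*For fixed $b$ and $\tau$,*
$$\lim_{s\downarrow0}\tau V_{22}=2b^2\,\frac{1-e^{-2\tau}}{e^{2\tau}-1-2\tau}.$$

**Proof:** Since $m'\ge-m$, we have $m\ge be^{-t}$. Then $-J'\le e^t/b+J$, so $J\le e^{2\tau-t}/(2b)$. In (3) take $\dot\theta=(0,1)$ and the trial function with $z(0)=0$ and $\rho=0$. It satisfies $0\le z\le2t$. The integrand is
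$$\frac{(z+1)^2}{2v^2}+\frac{J(\alpha-(1-\alpha)z)^2}v\le\frac{(1+2\tau)^2e^{2\tau}}{b^2}.$$
The first claim follows from $V_{22}\ge1/\mathcal I_{22}$.

For the limit, parametrize $z$ by $z_0=z(0)$ and $\varrho=s^{-1/2}\rho\in L^2$. As $s\downarrow0$ the quadratic forms in (3) converge in operator norm and remain uniformly coercive in $(z_0,\varrho)$. So their minima converge.

In the limit $\alpha=1$, $m=be^{-t}$, $J=(e^{2\tau-t}-e^t)/(2b)$ and $z=z_0+2\dot st$, and the best $\varrho$ is zero. The functional becomes
$$\frac1{2b^2}\Big[(z_0-\dot b)^2+\tfrac12z_0^2(e^{2\tau}-1)+2z_0\dot s\,\tau e^{2\tau}+\dot s^2(2\tau^2+\tau)e^{2\tau}\Big].$$
Setting $\dot s=1$ and minimizing over $z_0$ and $\dot b$ gives
$$\lim_{s\downarrow0}\frac1{V_{22}}=\frac{\tau(e^{2\tau}-1-2\tau)}{2b^2(1-e^{-2\tau})}.\qquad\square$$

Thus for each $\tau>1$, the efficiency of the best subquadratic method relative to regression tends to zero with $s/b$. To match the accuracy that regression gets from $2d$ observations, such a method needs $\tau\ge(1-o(1))\log(b/s)$ as $s/b\to0$.

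Table 1 evaluates the limit, with two comparisons for Gaussian $\phi$. The U-statistic variance formula gives $2(1+1/\tau)$ for bias corrected quasi-regression. The inverse Fisher information of the full data, computed from the Marchenko–Pastur law, gives $2(1-\tau)^3/\tau$ for $\tau<1$ and zero for $\tau>1$.

| $\tau=n/d$ | Bias corrected quasi-regression | Best subquadratic method | Full data |
|---|---|---|---|
| 1/4 | 10 | 5.29 | 3.38 |
| 1/2 | 6 | 1.76 | 0.5 |
| 2 | 3 | 0.0396 | 0 |
| 4 | 2.5 | 0.00067 | 0 |

Table 1: Limits of $n\,{\rm MSE}/b^2$ for estimating $\sigma_{\rm NL}^2$, as $d\to\infty$ and then $s\downarrow0$.

## 8 Conclusions

In model (1), with $n$ proportional to $d$, the best one-pass accuracy is the same for all storage budgets from a constant multiple of $d\log d$ bits up to $o(d^2)$ bits. A few running vectors attain it to any tolerance. For nearly linear functions they improve greatly on ordinary quasi-regression. The remaining gap to regression cannot be closed in one pass with subquadratic storage.

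The constants rely on independent normal residuals and randomly sampled points. Other residual laws, several passes, and storage equal to a fixed multiple of $d^2$ are not covered.
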